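# The Logarithmic Szegő Term for Doubly–Dispersive Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a time–continuous Gaussian channel whose correlation operator has a smooth Weyl symbol, slowly varying in time with period $1/\epsilon$ and rapidly decaying in frequency. Rate and power at a given water level are traces of functions with a kink. We ask what this kink costs when the level meets critical points of the symbol. However degenerate these points are, time–frequency water–filling predicts both quantities up to $O(\epsilon^2\log(1/\epsilon))$. The coefficient of this order is an explicit sum over the non–degenerate saddle points on the level. Both statements follow from a two–term formula for the trace norm of a semiclassical Weyl operator. It holds in every dimension and for every real, scalar, smooth, compactly supported symbol, with no assumption on the zero set.

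## I. Introduction

In the Holsinger–Gallager model [2], the input of a Gaussian channel is restricted to an interval of length $\alpha$, power is distributed over the eigenvalues of the restricted correlation operator, and $\alpha$ tends to infinity. For a time–invariant channel, a Szegő theorem turns the result into integrals over frequency. Jung [1] studied the corresponding integrals for a doubly–dispersive channel with a symbol $\sigma(x,\omega)$ that is periodic in time. At water level $B$ they predict the rate and the power
$$
R_0(B)=\iint_{[0,1)\times\mathbb R} r(B\sigma)\,dx\,d\omega,\qquad S_0(B)=B\iint_{[0,1)\times\mathbb R} p(B\sigma)\,dx\,d\omega. \tag{1}
$$
Here $r(\lambda)=\log\lambda$ and $p(\lambda)=1-1/\lambda$ for $\lambda\ge1$, and both vanish for $\lambda<1$.

The kink at $\lambda=1$ is singled out in [1] as an obstacle to the symbol calculus, and is removed there by smoothing. It acts on the "shoreline" $\{\sigma=1/B\}$, which cannot be assumed regular. Pools of water appear and merge as $B$ grows, and any compact set is a level set of some smooth symbol. How large can the error of (1) become for a slowly varying channel, and which points of the shoreline produce it?

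For time–varying channels, Farrell and Strohmer [3] obtained eigenvalue estimates by approximate diagonalization. Hammerich [4] proved water–filling for dilated Schwartz symbols with relative error $o(1)$. In semiclassical analysis, with small parameter $h$, our traces are Riesz means of order one. At a non–critical level their relative error is $O(h^2)$ [5], [6]. Ivrii's rescaling method [7] reaches critical levels, for example for Schrödinger operators; see also [8]. Zielinski [9] estimates the counting function at degenerate levels by volumes of thin energy shells.

Logarithms in the spectral density are known for critical sets of prescribed type [10], [11], [12]. In physics, the logarithmic divergence of the orbital susceptibility at a saddle is due to Vignale [13]. We know of no earlier result giving the sharp remainder of the Riesz mean, or its second term, for arbitrary smooth symbols.

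### A. Main Results

Let $\mathcal P$ be the Fréchet space of real smooth functions $\sigma(x,\omega)$ that are $1$–periodic in $x$ and decay rapidly in $\omega$ with all derivatives. Let the correlation operator $L_\epsilon$ have the Weyl symbol $\sigma_\epsilon(\epsilon t,\omega)$. Denote by $R_\epsilon(B)$ and $S_\epsilon(B)$ its rate and power in the Holsinger–Gallager limit, defined in (5). For $E>0$ put
$$
\kappa(E)=\sum\sqrt{-\det\sigma''(z)},
$$
where the sum runs over all $z\in[0,1)\times\mathbb R$ with $\sigma(z)=E$, $\nabla\sigma(z)=0$ and $\det\sigma''(z)<0$.

**Theorem 1.** *Let $\sigma\in\mathcal P$ and $\sigma_\epsilon=\sigma+O(\epsilon^2)$ in $\mathcal P$. For $0<\epsilon\le1/2$,*
$$
|R_\epsilon(B)-R_0(B)|+|S_\epsilon(B)-S_0(B)|\le C\epsilon^2\log(1/\epsilon).
$$
*The constant is uniform for $B$ in compact subsets of $(0,\infty)$ and for $\sigma$ and $\epsilon^{-2}(\sigma_\epsilon-\sigma)$ in bounded subsets of $\mathcal P$. For fixed $\sigma$ and $B$, the sum $\kappa(1/B)$ is finite and*
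$$
\lim_{\epsilon\to0}\frac{R_\epsilon(B)-R_0(B)}{\epsilon^2\log(1/\epsilon)}=\frac{B\,\kappa(1/B)}{48\pi^2},\qquad
\lim_{\epsilon\to0}\frac{S_\epsilon(B)-S_0(B)}{\epsilon^2\log(1/\epsilon)}=\frac{B^2\kappa(1/B)}{48\pi^2}.
$$

Thus the leading error comes from simple crossings of the shoreline, of which there may be infinitely many. Cusps, plateaus and all other degenerate points contribute nothing at this order.

The underlying trace formula holds in any dimension. For a real function $a$ on $\mathbb R^{2d}$, let $\Sigma(a)$ be the set where $a=0$, $\nabla a=0$, and the Hessian $a''$ has exactly two non–zero eigenvalues $\gamma_1>0>\gamma_2$. With the standard symplectic matrix $J$ and Hausdorff measure $\mathcal H^{2d-2}$, define the non–negative measure
$$
\mu_a=\frac{\operatorname{tr}\big((Ja'')^2\big)}{2\sqrt{|\gamma_1\gamma_2|}}\;\mathcal H^{2d-2}\big|_{\Sigma(a)}. \tag{2}
$$
For $d=1$ it gives each saddle on $\{a=0\}$ the mass $\sqrt{-\det a''}$. We write $a_h^w=a^w(x,-ih\nabla)$ for the Weyl quantization.

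**Theorem 2.** *Let $a\in C_b^\infty(\mathbb R^{2d})$ be real, let $\psi\in C_c^\infty(\mathbb R^{2d})$, and put*
$$
\Delta(a;\psi)=(2\pi h)^d\operatorname{tr}\big(|a_h^w|\,\psi_h^w\big)-\int|a|\psi .
$$

*(i) For $0<h\le1/2$ we have $|\Delta(a;\psi)|\le Ch^2\log(1/h)$, uniformly for $a$ and $\psi$ in bounded sets.*

*(ii) The measure $\mu_a$ is locally finite, and for fixed $a$ and $\psi$*
$$
\lim_{h\to0}\frac{\Delta(a;\psi)}{h^2\log(1/h)}=\frac16\,\mu_a(\psi). \tag{3}
$$

*In particular, every real $a\in C_c^\infty(\mathbb R^{2d})$ satisfies*
$$
(2\pi h)^d\operatorname{tr}|a_h^w|=\int|a|+\Big(\frac{\mu_a(\mathbb R^{2d})}{6}+o(1)\Big)h^2\log\frac1h. \tag{4}
$$

Part (i) may be read as a trace analogue of the Fefferman–Phong inequality [14] for symbols that change sign. From [14] we take the fourth–order scale function and the splitting of a symbol into a square and a function of fewer variables. The summation of rescaled remainders follows [7]. The comparison of $e^{itA}$ with the operator of symbol $e^{ita}$ is the one used in [1], and Lemma 4 is a trace–norm relative of the IMS localization formula.

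Section II fixes the model and the calculus. Section III treats localization, regular levels, the uniform estimate and the saddles in turn, and then combines them.

## II. System Model and Problem Statement

We write $\mathcal S$ for the Schwartz space and $C_b^\infty$ for the smooth functions with all derivatives bounded. Put $n=2d$, $z=(z_1,z')\in\mathbb R^n$ and $\{u,v\}=\nabla u\cdot J\nabla v$. We abbreviate
$$
N=h^2\log(1/h),\qquad \Lambda(h)=\log(2/h).
$$

### A. System Model

The channel is a linear operator $H$ followed by white Gaussian noise. Its correlation operator $L_\epsilon=H^*H$ has the kernel
$$
\int e^{2\pi i(t-t')\omega}\,\sigma_\epsilon\big(\epsilon(t+t')/2,\omega\big)\,d\omega .
$$
In the variable $x=\epsilon t$ this is $(\sigma_\epsilon)^w_h$ with $h=\epsilon/2\pi$. Positivity of $L_\epsilon$ will not be used. If $P$ is the restriction to $0\le t\le\alpha$, then
$$
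R_\epsilon(B)=\lim_{\alpha\to\infty}\frac1\alpha\operatorname{tr}r(BPL_\epsilon P),\qquad S_\epsilon(B)=\lim_{\alpha\to\infty}\frac B\alpha\operatorname{tr}p(BPL_\epsilon P). \tag{5}
$$

For example, if $H$ has the Weyl symbol $g(\epsilon t,\omega)$ with $g\in\mathcal P$, then $\sigma_\epsilon=g^2+O(\epsilon^2)$. For $g=(2+\cos2\pi x)e^{-\omega^2/2}$ we have $\kappa(1)=4\pi$, and Theorem 1 gives
$$
R_\epsilon(1)-R_0(1)\sim\frac{\epsilon^2}{12\pi}\log\frac1\epsilon .
$$

**Discussion:** The exact formula stated in [1] concerns self–adjoint operators with a real periodic *Kohn–Nirenberg* symbol. Such operators are time–invariant. Indeed, write the kernel as $k(t,t-s)=\sum_m c_m(s)e^{2\pi imt}$. A real symbol means $c_m(s)=\overline{c_{-m}(-s)}$, while self–adjointness means $c_m(s)=e^{-2\pi ims}\,\overline{c_{-m}(-s)}$. Hence $c_m=0$ almost everywhere for $m\ne0$. We therefore use the Weyl symbol, an alternative mentioned in [1]. The example shows that (1) is then no longer exact.

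### B. Problem Statement

Our rescalings will not be symplectic, so we allow a general commutator matrix. An invertible antisymmetric matrix $\Theta$ can be written as $GJG^T$ with $\|G\|^2=\|\Theta\|$. Put
$$
\operatorname{Op}(a)=(a\circ G)^w_1,\qquad \tau=(2\pi)^d|\det G|\operatorname{tr},\qquad \|X\|_1=\tau(|X|).
$$
Any other factorization $\Theta=GJG^T$ gives unitarily equivalent operators. With $A=\operatorname{Op}(a)$, the quantity to be estimated is
$$
\Delta_\Theta(a;\psi)=\tau\big(|A|\operatorname{Op}\psi\big)-\int|a|\psi .
$$
Theorem 2 concerns $\Theta=hJ$. We usually omit the index.

We call a family of data *bounded* if

- $0<h\le1$ and $\|\Theta\|\le Ch$;
- $a$ is real and $|\nabla^ka(z)|\le C_k(1+|z|)^4$ for all $k\ge0$;
- the test functions lie in a bounded subset of $C_c^\infty$.

Unless stated otherwise, estimates are uniform for bounded data and for fixed positive lower bounds, denoted by $c$. Each individual symbol $a$ will belong to $C_b^\infty$, except for the models $z_1-g(z')$, with $g\in C_c^\infty$, and $x_1\xi_1$. These have their usual self–adjoint realizations. By linearity we may assume that $\psi$ is real and supported in a ball of fixed small radius.

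We use the following facts from the Weyl calculus [16, Chs. 7 and 9]. The norm $\|\operatorname{Op}u\|$ is bounded by the supremum norms of finitely many derivatives of $u$, and $\|\operatorname{Op}u\|_1$ by their $L_1$ norms. These bounds are uniform because $\|G\|\le C$. For $u\in\mathcal S$ we have $\tau(A\operatorname{Op}u)=\int au$. The symbol $u\#a$ of a product obeys
$$
e^{ik\cdot z}\#a=e^{ik\cdot z}a(z+\Theta k/2),\qquad u\#a=ua+\tfrac i2\nabla u\cdot\Theta\nabla a+\cdots. \tag{6}
$$
The expansion follows from the first identity by Fourier inversion and Taylor's formula. Its term of order $j$ is bidifferential, is $O(h^j)$, and changes by $(-1)^j$ when the factors are exchanged. For $u$ bounded in $\mathcal S$, the remainder after $j$ terms is $O(h^j)$ in $\mathcal S$. In particular $\|A\operatorname{Op}\psi\|_1=O(1)$, so that $\Delta=O(1)$.

Finally, let $M>0$ and let $T$ be invertible. The definitions give
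$$
\Delta_\Theta(a;\psi)=M|\det T|\,\Delta_{\tilde\Theta}(\tilde a;\tilde\psi), \tag{7}
$$
where $\tilde a(w)=M^{-1}a(z+Tw)$, $\tilde\psi(w)=\psi(z+Tw)$ and $\tilde\Theta=T^{-1}\Theta T^{-T}$.

## III. Asymptotic Trace Formulas

We first remove the interval restriction and show that $\Delta$ depends only locally on $a$, up to $O(h^2)$. At regular levels, $\Delta$ itself is of this order. Five successive coverings then reduce an arbitrary symbol to the regular case. Only one of them produces a logarithm, and we compute its coefficient from the model $x_1\xi_1$.

### A. Interval Sections

Fix $0\le\chi\in C_c^\infty(\mathbb R)$ with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. The following step is as in [1, Sec. III-A].

**Lemma 3.** *Let $f$ be continuous and vanish on $(-\infty,E_0]$, where $E_0>0$. For $L=L_\epsilon$ with $\epsilon$ fixed,*
$$
\lim_{\alpha\to\infty}\alpha^{-1}\operatorname{tr}f(PLP)=\tau\big(\chi(x)f(L)\big).
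$$

*Proof.* The kernel of $L$ decays rapidly off the diagonal. Hence $\|PL\|_{HS}^2=O(\alpha)$ and $\|PL(1-P)\|_{HS}^2=O(1)$. For smooth $f$, the Laptev–Safarov inequality [15] gives
$$
\big|\operatorname{tr}\big(Pf(L)P-f(PLP)\big)\big|\le\tfrac12\|f''\|_\infty\|PL(1-P)\|_{HS}^2=O(1).
$$
A continuous $f$ can be approximated by smooth ones within $\eta\lambda^2$ on $|\lambda|\le\|L\|$, which changes both traces by $O(\eta\alpha)$. Finally, $U\mapsto\operatorname{tr}(1_Uf(L)1_U)$ is a locally finite periodic measure. Its mean per unit time is $\epsilon\operatorname{tr}(\chi f(L))=\tau(\chi f(L))$. ∎

### B. Localization of the Trace Norm

For real $u\in\mathcal S$ put $\Delta_0(u)=\|\operatorname{Op}u\|_1-\int|u|$.

**Lemma 4.** *For real test functions $\phi$,*
$$
\Delta(a;\phi^2)=\Delta_0(\phi^2a)+O(h^2). \tag{8}
$$
*If $a=\pm e^2a_1+O(h^2)$ in $C^\infty$ on the $c$–neighbourhood of $\operatorname{supp}\psi$, with $e$ real and bounded in $C^\infty$, then*
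$$
\Delta(a;\psi)=\Delta(a_1;e^2\psi)+O(h^2).
$$

*Proof.* Let $\Phi=\operatorname{Op}\phi$. Writing $A=A_+-A_-$ and then $|A|=\operatorname{sgn}(A)A$, we obtain
$$
\|\Phi A\Phi\|_1\le\tau(|A|\Phi^2)=\tfrac12\tau\big(\operatorname{sgn}(A)(A\Phi^2+\Phi^2A)\big)\le\tfrac12\|A\Phi^2+\Phi^2A\|_1 .
$$
The first–order terms of (6) cancel in both $\Phi A\Phi$ and $\frac12(A\Phi^2+\Phi^2A)$. Both operators therefore equal $\operatorname{Op}(\phi^2a)$ up to $O(h^2)$ in $\|\cdot\|_1$. Also $\|A(\Phi^2-\operatorname{Op}(\phi^2))\|_1=O(h^2)$. This proves (8).

For the second claim, take a cutoff $\varphi$ equal to one on $\operatorname{supp}\psi$ and write
$$
\psi=\phi_+^2-\phi_-^2,\qquad \phi_\pm=(\varphi\pm\psi)/2 . \tag{9}
$$
Apply (8) to both terms, using that $\Delta_0$ is even and Lipschitz with respect to a seminorm of $\mathcal S$. ∎

### C. Symbol Calculus at Regular Levels

**Lemma 5.** *If $|a|\ge c$ on $\operatorname{supp}\psi$, then $\Delta(a;\psi)=O(h^k)$ for every $k$.*

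*Proof.* We may assume $a\ge c$ there. Let $\Pi=1_{(-\infty,0)}(A)$ and $\nu(u)=\tau(\Pi\operatorname{Op}u)$. We show by induction on $k$, for all $c>0$ at once, that $\nu(u)=O(h^k)$ for test functions supported in $\{a\ge c\}$. The case $k=0$ is clear.

For real $\phi$ with such support,
$$
\nu(a\#\phi\#\phi)=-\tau(\Phi A_-\Phi)\le0,\qquad \nu\big((\sqrt a\,\phi)\#(\sqrt a\,\phi)\big)\ge0 .
$$
Both arguments of $\nu$ have the form $a\phi^2+hu_1+O(h^{k+1})$, with bounded test functions $u_1$ supported in $\operatorname{supp}\phi$. The induction hypothesis thus gives $\nu(a\phi^2)=O(h^{k+1})$. Applying (9) to $u/a$ completes the induction. Finally, $\Delta(a;\psi)=-2\nu(a\#\psi)$, and we expand by (6). ∎

From $|\lambda|=\frac2\pi\int_0^\infty(1-\cos t\lambda)\,t^{-2}dt$ we get
$$
\Delta(a;\psi)=-\frac2\pi\int_0^\infty\operatorname{Re}W_t(\psi)\,\frac{dt}{t^2},\qquad W_t(\psi)=\tau(e^{itA}\operatorname{Op}\psi)-\int e^{ita}\psi . \tag{10}
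$$
The trace and the integral may be exchanged because $\operatorname{Op}\psi$ and $A^2\operatorname{Op}\psi$ are of trace class.

**Lemma 6.** *If $|a|+|\nabla a|\ge c$ on $\operatorname{supp}\psi$, then $\Delta(a;\psi)=O(h^2)$.*

*Proof.* By Lemma 5, a rotation and the implicit function theorem, it suffices to consider a ball on which $a=\pm e^2(z_1-g(z'))$, with $g$ bounded in $C_c^\infty(\mathbb R^{n-1})$. By Lemma 4 we may take $a=z_1-g(z')$.

The first–order term of $a\#e^{ita}$ vanishes. For the factor $z_1$ the expansion (6) has no further terms. For the factor $g$, the remainder is bounded by $h^2$ times derivatives of $e^{ita}$ of order at least two. Hence, for some $k=k(n)$,
$$
\|A\operatorname{Op}(e^{ita})-\operatorname{Op}(ae^{ita})\|\le Ch^2t(1+t)^k .
$$
Duhamel's formula gives $\|e^{itA}-\operatorname{Op}(e^{ita})\|\le Ch^2t^2(1+t)^k$, and the same bound follows for $W_t(\psi)$.

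Translation by $s$ in $z_1$ is implemented by a unitary operator and turns $A$ into $A+s$. Thus $W_t(\psi)=e^{its}W_t(\psi(\cdot+se_1))$. Differentiating in $s$, we find for every $j$
$$
W_t(\psi)=(1+t^2)^{-j}\,W_t\big((1-\partial_1^2)^j\psi\big).
$$
Therefore $|W_t(\psi)|\le Ch^2t^2(1+t)^{-2}$, and (10) finishes the proof. ∎

### D. A Rescaling Procedure

We use two kinds of covering. In both, Lemma 4 allows us first to cut off $a$ outside a neighbourhood of $\operatorname{supp}\psi$.

*Round coverings* of order $m\in\{2,3,4\}$ are defined by
$$
\ell^0=\max_{0\le k<m}|\nabla^ka|^{1/(m-k)},\qquad \ell=\max(\ell^0,h^{1/2}),\qquad T_z=\ell(z)\,\mathrm{Id},\qquad \tilde h=h\ell^{-2}.
$$

*Flat coverings* of order $m\in\{3,4\}$ are used when, on a ball,
$$
a=y^2+b(z'),\qquad \partial_1y\ge c, \tag{11}
$$
with $y$ and $b$ bounded in $C^\infty$. The cutoff is then supported in this ball. We put
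$$
\beta^0=\max_{0\le k<m}|\nabla^kb|^{1/(m-k)},\qquad \ell^0=\max(\beta^0,|y|^{2/m}),\qquad \ell=\max(\ell^0,h^{2/(m+2)}),
$$
$$
T_z^{-1}\zeta=\big(\ell^{-m/2}\,\nabla y(z)\cdot\zeta,\ \ell^{-1}\zeta'\big),\qquad \tilde h=h\ell^{-1-m/2}.
$$

Apply (7) at $z\in\operatorname{supp}\psi$ with $T=T_z$ and $M=\ell(z)^m$. We check that the rescaled data are bounded. Clearly $\ell\le C$, $\|T_z\|\le C\ell$ and $ch\le\tilde h\le1$. Also $\|\tilde\Theta\|\le C\tilde h$. In the flat case this holds because the only entry with the factor $\ell^{-m}$ lies on the diagonal of an antisymmetric matrix.

In the round case, the derivatives of $\tilde a$ of order below $m$ are bounded at $0$, and the higher ones are bounded everywhere. In the flat case the same is true of $\tilde b=\ell^{-m}b(z'+\ell w')$ on the rescaled ball. The function $\tilde y=\ell^{-m/2}y(z+T_zw)$ satisfies
$$
|\tilde y(0)|\le1,\qquad \nabla\tilde y(0)=e_1,\qquad |\nabla^k\tilde y|\le C\ell^{k-m/2}\le C\quad(k\ge2).
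$$
Taylor's formula now gives $|\nabla^k\tilde a|\le C_k(1+|w|)^4$ in both cases. The form (11) is preserved near $w=0$. Moreover, either $\tilde h=1$, or one of the rescaled quantities in the definition of $\ell^0$ equals one at $w=0$.

The same bounds show that $\ell(z+T_zw)/\ell(z)\to1$ and $T_{z+T_zw}^{-1}T_z\to\mathrm{Id}$ uniformly as $w\to0$. Fix a small $\rho>0$. Choose a maximal set of points $z_j\in\operatorname{supp}\psi$ for which the ellipsoids $z_j+T_{z_j}\{|w|<\rho/10\}$ are disjoint. The ellipsoids of radius $\rho/2$ cover $\operatorname{supp}\psi$. Those of radius $\rho$, denoted by $Q_j$, have bounded overlap. On $Q_j$ we have $\ell_j/2\le\ell\le2\ell_j$, where $\ell_j=\ell(z_j)$.

Let $0\le\varphi_j\le1$ be rescaled copies of one cutoff, supported in $Q_j$ and equal to one for $|w|\le\rho/2$. Put $\psi_j=\psi\varphi_j\prod_{i<j}(1-\varphi_i)$. Then $\psi=\sum_j\psi_j$, the rescaled functions $\tilde\psi_j$ are bounded, and
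$$
|\Delta(a;\psi_j)|\le C\ell_j^m\,|Q_j|\,|\Delta(\tilde a_j;\tilde\psi_j)|,\qquad
\ell^m\tilde h^2=\begin{cases}h^2\ell^{m-4}&\text{(round)},\\ h^2\ell^{-2}&\text{(flat)}.\end{cases} \tag{12}
$$
By bounded overlap, sums of these terms are estimated by integrals over a neighbourhood of $\operatorname{supp}\psi$. If $\tilde h_j=1$, the trivial bound $\Delta=O(1)$ gives every power of $\tilde h_j$, so this case needs no separate treatment.

### E. The Uniform Estimate

**Lemma 7.** *For bounded data, $\Delta(a;\psi)=O(h^2\Lambda(h))$.*

*Proof.* We treat five cases, each using the previous ones for the rescaled data. The hypothesis of each case is imposed on a small ball around $\operatorname{supp}\psi$. In cases b) to e) we prove more precisely that, for all $\theta>0$,
$$
\sum_{\ell_j<\theta}|\Delta(a;\psi_j)|\le Ch^2\big(1+\Lambda(h)V(\theta)\big). \tag{13}
$$
Here $V$ is uniformly bounded. For fixed $a$, it is independent of $h$ and tends to zero as $\theta\to0$.

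Always $\Lambda(\tilde h_j)\le C\Lambda(h)$. If $\ell_j<\theta$ and $z$ is any point with $\ell_j/2\le\ell(z)\le2\ell_j$, then
$$
\Lambda(\tilde h_j)\le C+C\Lambda(h)\,1_{\{0<\ell^0<2\theta\}}(z), \tag{14}
$$
because $\ell^0(z)=0$ forces $\tilde h_j\ge c$.

*a) The Hessian has two eigenvalues of modulus at least $c$.* Use the round covering of order 2. Lemma 6 applies to the rescaled data. After a rotation, two components of $\nabla a$ are part of a coordinate system. Thus (12) gives
$$
|\Delta|\le Ch^2\int\frac{dz}{h+|\nabla a|^2}\le Ch^2\Lambda(h).
$$

*b) The form (11) holds and $|\nabla^3b|\ge c$.* Consider first any symbol (11) with $|y|+|b|+|\nabla b|+|\nabla^2b|\ge c$. Where $|a|+|\nabla a|$ is small, so are $y$, $b$ and $\nabla b$, since $\partial_1a=2y\,\partial_1y$. There the Hessian $a''=2\nabla y\otimes\nabla y+b''+O(|y|)$ has two eigenvalues bounded away from zero. Such a symbol is therefore covered locally by Lemma 6 or by a).

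This observation applies to the rescaled data of the flat covering of order 3. Since $\ell\ge\max(|y|^{2/3},|\nabla^2b|)$, we have $\int\ell^{-2}dy\le C|\nabla^2b|^{-1/2}$. Hence (13) holds with
$$
V(\theta)=\int_{|\nabla^2b|<2\theta}|\nabla^2b|^{-1/2}\,dz'.
$$
This is bounded because some second derivative of $b$ has gradient bounded away from zero.

*c) $|\nabla^2a|\ge c$.* After a rotation and a change of sign, $\partial_1^2a\ge c$. By Lemma 6 we may assume that $\partial_1a$ is small. Let $z_1=g(z')$ solve $\partial_1a=0$. Taylor's formula gives (11) on a smaller ball, with $b=a(g(z'),z')$ and $y$ a positive smooth multiple of $z_1-g(z')$.

Use the flat covering of order 4 and put $\beta=\max(\beta^0,h^{1/3})$. If $|y|\ge2\beta^2$ at $z_j$, then $|\tilde y(0)|=1$ and $|\tilde b(0)|\le1/4$. By Lemma 5 with $k=3$, these ellipsoids contribute at most
$$
C\int\ell^4\tilde h^3\,dz\le Ch^3\int\max(|y|,h^{2/3})^{-5/2}\,dy\le Ch^2 .
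$$
On the other ellipsoids, $\ell_j/2\le\beta\le2\ell_j$ and $|y|\le C\beta^2$. The integral of $\ell^{-2}$ in $y$ over this range is bounded. The rescaled data fall under b) or its opening observation, and (14) holds with $\beta^0$ in place of $\ell^0$. This gives (13) with $V(\theta)=|\{z':0<\beta^0<2\theta\}|$.

*d) $|\nabla^3a|\ge c$.* After a rotation, $|\partial_1^3a|\ge c$ on a small cube. On the segment of the cube with given $z'$, let $Z(z')$ consist of the endpoints and the zeros of $a$, $\partial_1a$ and $\partial_1^2a$. This set has at most eight points. Between them, all three functions are monotone and of constant sign. Three integrations, each in the direction of decreasing modulus, give
$$
|a(z)|\ge c\operatorname{dist}(z_1,Z(z'))^3 . \tag{15}
$$

Use the round covering of order 3, choosing first a small $\eta>0$ and then $\rho\ll\eta$. By Lemma 5, the balls with $|\tilde a_j(0)|\ge\eta$ contribute at most
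$$
C\int\ell^3\tilde h^3\,dz\le Ch^3\int\max(h^{1/2},|\partial_1^2a|)^{-3}\,dz\le Ch^2 .
$$
On any other ball, $|a|\le2\eta\ell_j^3$. By (15), each of its points $z$ satisfies $|z_1-\zeta|\le C\eta^{1/3}\ell_j$ for some $\zeta\in Z(z')$. For small $\eta$ this implies
$$
\ell_j/2\le\ell(\zeta,z')\le2\ell_j,\qquad |z_1-\zeta|\le\ell(\zeta,z').
$$
Thus the integral of $\ell^{-1}$ in $z_1$ over these balls is bounded for each $z'$. The rescaled data fall under Lemma 6 or c). Using (14) at $(\zeta,z')$, we obtain (13) with
$$
V(\theta)=\big|\{z':\ 0<\ell^0(\zeta,z')<2\theta\text{ for some }\zeta\in Z(z')\}\big|.
$$
These sets are $\sigma$–compact. They decrease to the empty set because each $Z(z')$ is finite.

*e) No hypothesis.* Use the round covering of order 4. The rescaled data fall under Lemma 6, c) or d). Since $\ell^4\tilde h^2=h^2$, (14) gives (13) with $V(\theta)=|\{0<\ell^0<2\theta\}|$. ∎

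### F. The Contribution of Saddles

From now on the unscaled matrix is $\Theta=hJ$. Suppose $a=uv$ with $\nabla u$ and $\nabla v$ independent. On $u=v=0$ we have $|\gamma_1\gamma_2|=|\nabla u\wedge\nabla v|^2$, and the eigenvalues of $Ja''$ are $\pm\{u,v\}$ and zeros. Hence (2) becomes
$$
\mu_a=\{u,v\}^2\,\delta(u)\delta(v).
$$

**Lemma 8.** *Let $a=q(u,v)$ on a ball, where $q=uv$ or $q=\pm(u^2+v^2)$. Suppose that $u,v$ are bounded in $C^\infty$ with $|\nabla u\wedge\nabla v|\ge c$, and that $\psi$ is supported in the concentric ball of half the radius. Then, uniformly for bounded data,*
$$
\Delta(a;\psi)=N\big(\tfrac16\mu_a(\psi)+o(1)\big).
$$

*Proof.* If $q=u^2+v^2$, then $\operatorname{Op}(\phi^2a)$ differs from the non–negative operator $\operatorname{Op}(\phi u)^2+\operatorname{Op}(\phi v)^2$ by $O(h^2)$ in $\|\cdot\|_1$. So $\Delta_0(\phi^2a)=O(h^2)$, and Lemma 4 gives $\Delta=O(h^2)$. Since $\mu_a=0$, this settles the definite cases. For $q=uv$ we proceed in three steps.

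*a) The model $a=x_1\xi_1$.* Here $e^{itA}$ is the unitary dilation of $x_1$ by $e^{th}$. Integrating the kernel of $e^{itA}\psi_h^w$ over the diagonal gives
$$
\operatorname{Re}W_t(\psi)=\frac{I(s)}{\cosh(th/2)}-I(t),\qquad s=\frac2h\tanh\frac{th}2,\qquad I(s)=\int\cos(sx_1\xi_1)\,\psi .
$$
By Parseval's formula, $I(s)=s^{-1}K(1/s)$, with $K$ bounded in $C_b^\infty$ and $K(0)=2\pi\mu_a(\psi)$.

We have $\operatorname{Re}W_t=O(h^2t^2)$ for $t\le1$ and $\operatorname{Re}W_t=O(h)$ for $t\ge1/h$. These ranges contribute $O(h^2)$ to (10). For $1\le t\le1/h$ we have $1/s=1/t+O(h^2t)$, and so
$$
\operatorname{Re}W_t=\frac{h/2}{\sinh(th/2)}K(1/s)-\frac{K(1/t)}t=-\frac{h^2t}{24}K(0)+O(h^2+h^4t^3).
$$
Substitution in (10) yields
$$
\Delta(a;\psi)=\tfrac16N\mu_a(\psi)+O(h^2). \tag{16}
$$

*b) The case $|\{u,v\}|\ge\eta>0$.* By Lemma 6 we may work near a point where $u=v=0$. Put $\xi_1=v$, and solve $\{x_1,v\}=1$ with $x_1=0$ on $u=0$. Darboux's theorem [17, Sec. 21.1] completes this pair to symplectic coordinates. In them $u=\pm e^2x_1$, with $e^2=|\{u,v\}|$ on $u=0$.

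Up to affine symplectic maps, which preserve $\Delta_0$, the change of coordinates is a map $\varkappa$ tangent to the identity at $0$. The isotopy $\varkappa_t(z)=\varkappa(tz)/t$ is generated near $0$ by a Hamiltonian $g_t$, which we cut off. For fixed $\eta$ these constructions preserve uniform bounds.

Let $ih\,\partial_tU_t=\operatorname{Op}(g_t)U_t$ with $U_0=1$. Since even orders cancel in a commutator, (6) gives
$$
\big\|\partial_t\big(U_t^*\operatorname{Op}(f\circ\varkappa_t^{-1})U_t\big)\big\|_1=O(h^2)
$$
for test functions $f$ supported near $0$. Thus $\Delta_0(f\circ\varkappa^{-1})=\Delta_0(f)+O(h^2)$. By (8) and (9), step a) applies with the test function $e^2\psi$. Since $e^2\delta(x_1)\delta(\xi_1)=\{u,v\}^2\delta(u)\delta(v)$, we obtain (16) with a constant depending on $\eta$.

*c) Small brackets.* Complete $u,v$ to local coordinates $(u,v,z'')$, and fix a small $\eta$. Split $\psi$ into one part vanishing near $u=v=0$ and $O(\eta^{2-n})$ parts $\psi_k$. The latter are obtained by cutoffs at scale $\eta^2$ in $u,v$ and at scale $\eta$ in $z''$. Lemma 6 treats the first part. Step b) treats those $\psi_k$ on whose support $|\{u,v\}|\ge\eta$.

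For any other $k$, choose a point of $\operatorname{supp}\psi_k$ with $|\{u,v\}|<\eta$. Apply (7) there with
$$
M=\eta^4,\qquad T^{-1}=(\eta^{-2}du,\ \eta^{-2}dv,\ \eta^{-1}dz'').
$$
As for flat coverings, the rescaled data are bounded independently of $\eta$, now with $\tilde h=h\eta^{-3}$. For small $h$, Lemma 7 gives
$$
|\Delta(a;\psi_k)|\le C\eta^4\,\eta^{n+2}\,\eta^{-6}N=C\eta^nN .
$$
Also $|\mu_a(\psi_k)|\le C\eta^n$, because $\{u,v\}=O(\eta)$ on the support. The total error is at most $C\eta^2N+C_\eta h^2$. Let $h\to0$ and then $\eta\to0$. ∎

Fix $a\in C_b^\infty$. Call an open set *regular* if $\mu_a$ is locally finite on it and (3) holds for all test functions supported in it. Unions of regular sets are regular. The set $\{|a|+|\nabla a|>0\}$ is regular by Lemma 6.

**Lemma 9.** *Every point with $\operatorname{rank}a''\ge2$ has a regular neighbourhood.*

*Proof.* We may assume that $a$ and $\nabla a$ vanish at the point. The Morse lemma with parameters gives $a=q(u,v)+b(z'')$, with $q$ as in Lemma 8. Let $F$ be the closed set where $b$ vanishes to infinite order. (For $d=1$, $b=0$ and $F$ is a point.) The set $\{b=0\}\setminus F$ lies in countably many hypersurfaces, so it is null. Consequently $\mu_a=1_F\,\mu_q$.

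Fix $0<\theta<1/2$. Use the round covering of order 2, with the lower bound $h^{1/2}$ replaced by $\varrho=h^\theta$. As in case a) of Lemma 7, for small $h$ the balls with $\ell_j>2\varrho$ contribute at most
$$
Ch^2\int\frac{dz}{\varrho^2+|\nabla a|^2}\le C\theta N .
$$
The remaining balls lie in $\{|u|+|v|\le C\varrho,\ |b|\le C\varrho^2\}$. There are $O(\varrho^{2-n})$ of them, and each contributes $O(\varrho^{n-2}N)$ by Lemma 7. Those which miss $\{z''\in F\}$ have total volume $o(\varrho^2)$, and hence contribute $o(N)$.

Rescale each of the other balls with $T=\varrho\,\mathrm{Id}$ and $M=\varrho^2$, so that $\tilde\Theta=h^{1-2\theta}J$. The rescaled $b$ is $O(h^k)$ in $C^\infty$ on bounded sets for every $k$, and Lemma 4 allows us to drop it. Lemma 8 then gives, uniformly in $j$,
$$
\Delta(a;\psi_j)=\tfrac16(1-2\theta)N\mu_q(\psi_j)+o(\varrho^{n-2}N).
$$
The sum of these $\psi_j$ is dominated by $|\psi|$, and on $u=v=0$ it converges pointwise to $1_F\psi$. Therefore
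$$
\limsup_{h\to0}\big|\Delta(a;\psi)/N-\tfrac16\mu_a(\psi)\big|\le C\theta ,
$$
and $\theta$ is arbitrary. ∎

### G. Combining the Results

*Proof of Theorem 2.* Part (i) is Lemma 7. For (ii) we go through cases b) to e) of that lemma in order, and show that the small ball under consideration is regular. In each case $\{\ell^0>0\}$ is already regular, by Lemmas 6 and 9 and the preceding cases. The set $\{\ell^0=0\}$ does not meet $\Sigma(a)$, because the Hessian has rank at most one there.

Put $\psi^\theta=\sum_{\ell_j\ge\theta}\psi_j$. For fixed $\theta$ and small $h$, these functions form a bounded subset of $C_c^\infty(\{\ell^0>0\})$. Convergence of distributions is uniform on bounded sets of test functions. Hence
$$
\Delta(a;\psi^\theta)/N=\tfrac16\mu_a(\psi^\theta)+o(1).
$$
The function $\psi^\theta$ is $\psi$ times a factor in $[0,1]$, and it equals $\psi$ where $\ell^0\ge2\theta$. By (13), the left side is bounded independently of $\theta$. Taking $\psi\ge0$ and letting $\theta\to0$, we see that $\mu_a$ is locally finite.

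For general $\psi$, (13) now gives
$$
\limsup_{h\to0}\big|\Delta(a;\psi)/N-\tfrac16\mu_a(\psi)\big|\le CV(\theta)+\int_{\{0<\ell^0<2\theta\}}|\psi|\,d\mu_a .
$$
The right side tends to zero with $\theta$. Since case e) has no hypothesis, (3) follows. Formula (4) follows from (8) with $\phi=1$ on $\operatorname{supp}a$. ∎

*Proof of Theorem 1.* Let $E$ range over a compact subset of $(0,\infty)$, and put $\psi_k=\chi(x)\chi(\omega-k)$ for $k\in\mathbb Z$. For $k\ne0$, the symbols $k^4\sigma_\epsilon(x,\omega+k)$ are bounded data. Hence $\|L_\epsilon\operatorname{Op}\psi_k\|_1=O(k^{-4})$. The operator $(L_\epsilon-E)_+$ is $L_\epsilon$ times a contraction, so we may sum over $k$. With $\lambda_+=(|\lambda|+\lambda)/2$ we obtain
$$
\Gamma(E):=\tau\big(\chi\,(L_\epsilon-E)_+\big)-\iint\chi\,(\sigma_\epsilon-E)_+=\frac12\sum_k\Delta(\sigma_\epsilon-E;\psi_k).
$$
For large $|k|$ we have $\sigma_\epsilon\le E/2$ on $\operatorname{supp}\psi_k$. The corresponding term is $O(k^{-4})$ by the bound above, and $O(h^4)$ by Lemma 5 after a translation. It is therefore $O(h^2k^{-2})$.

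In the finitely many other terms, Lemma 4 replaces $\sigma_\epsilon$ by $\sigma$ at a cost $O(h^2)$. Theorem 2 then shows that $\kappa(E)$ is finite and that
$$
|\Gamma(E)|\le CN,\qquad \Gamma(E)/N\to\kappa(E)/12 .
$$

Let $f(\lambda)$ be $r(B\lambda)$ or $Bp(B\lambda)$. Then $f(\lambda)=\int(\lambda-E)_+\,f''(dE)$. The measure $f''$ consists of a bounded density on $[1/B,\infty)$ and an atom at $1/B$, of mass $B$ or $B^2$ respectively. By Lemma 3, the error to be estimated is
$$
\int\Gamma(E)\,f''(dE)+O(\epsilon^2),
$$
and only a bounded range of $E$ contributes. This proves the uniform estimate.

Non–degenerate critical points are isolated, so $\kappa$ vanishes outside a countable set. By dominated convergence, only the atom contributes to the limit. Substituting $h=\epsilon/2\pi$ gives the stated constants. ∎

## IV. Conclusion

For slowly varying periodic channels with symbols in $\mathcal P$, the kink of the water–filling functions causes an error of at most order $\epsilon^2\log(1/\epsilon)$ at any fixed water level. This order is attained exactly when the shoreline passes through a non–degenerate saddle.

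The logarithmic corrections to rate and power have the ratio $1/B$, which is the slope of the curve $(S_0,R_0)$. They therefore move the operating point along that curve, and we claim no logarithmic term for the capacity at prescribed power. We have treated only scalar symbols and have not determined how many derivatives are needed.
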